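\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\def\bits{\{0,1\}}
\def\F{{\mathbb F}}
\def\Z{{\mathbb Z}}
\def\Reals{{\mathbb R}}
\def\R{{\mathcal R}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\diag}{diag}

\title{Hidden Shifts Are Hard for Small Memories:\\
A Quantum Time-Space Lower Bound for the\\ Dihedral Hidden Subgroup Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a quantum algorithm for the dihedral hidden subgroup problem, or for the hidden shift problem over any finite abelian group, needs either a nearly quadratic memory or a super-polynomial number of queries.

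In more detail, let $G$ be an abelian group and let $n=\log|G|$. An algorithm has superposition access to two random functions on $G$, and has to tell whether one is a shift of the other. This can be done with $O(n)$ queries and $O(n^2)$ qubits. We prove that every algorithm with $S$ qubits and $T\ge n$ queries that succeeds satisfies $S\log^4T=\Omega(n^2)$. For cyclic groups, which correspond to the dihedral problem, we obtain $S\log^3T=\Omega(n^2)$. Thus, a memory of size $n^{2-\epsilon}$ forces $2^{n^{\Omega(\epsilon)}}$ queries. The algorithm is otherwise unrestricted.

Lower bounds of this form are known for learning from a stream of samples, starting with the work of Raz. Here the input is fixed and may be read again at will. To our knowledge, no super-linear query lower bound was known for the dihedral problem, even with memory $O(n)$.

We also determine, up to lower-order factors, the memory needed for the hidden subgroup problem in every finite abelian group. As an application to cryptography, we show that the Even--Mansour cipher, which is broken by superposition queries, is secure against such queries when the attacker has $n^{2-\epsilon}$ qubits.
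\end{abstract}

\section{Introduction}

A hidden shift in an abelian group of size $2^n$ can be found with $O(n)$ quantum queries and a memory of size $O(n^2)$, by collecting $O(n)$ Fourier samples and processing them together~\cite{Simon,EH}. It can also be found with a memory of size $O(n)$ and exponentially many queries, by exhaustive search.

We prove that every algorithm with polynomially many queries needs a memory of size $n^2/\mathrm{polylog}(n)$, whatever the group is. We discuss the result in the contexts of quantum algorithms, computational complexity and cryptography.

\subsection{Quantum Algorithms}

The hidden shift problem over $\Z_N$ is the central case of the hidden subgroup problem in the dihedral group. Lattice problems~\cite{Regev} and the construction of isogenies~\cite{CJS} reduce to versions of it. Kuperberg solved it in time $2^{O(\sqrt n)}$~\cite{Kup}, and Regev gave a slightly slower algorithm that uses polynomial space~\cite{Regev2}.

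Query complexity alone cannot explain why the problem appears to be hard. Ettinger and H\o yer solved it with $O(n)$ queries~\cite{EH}, and polynomially many queries suffice for the hidden subgroup problem in every finite group~\cite{EHK}. Our result shows that the problem becomes provably hard once memory is counted as well. In particular, it separates shifts from periods over the same group: a hidden period in $\Z_N$ can be found in polynomial time with $O(n)$ qubits~\cite{Shor}, while a hidden shift in $\Z_N$, with the same memory, takes $2^{\Omega(n^{1/3})}$ queries.

\subsection{Computational Complexity}

Our starting point is the theorem of Raz that learning a parity from random samples takes $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$ samples~\cite{Raz}. The theorem was extended to many other learning problems (see~\cite{GRT}) and to several passes over the samples~\cite{LTWY,Passes}. Following Liu, Raz and Zhan~\cite{LRZ}, it was recently extended to quantum memory by Hamoudi, Magniez, Vidick and Wu~\cite{HMVW}. Their theorem is the closest earlier result to ours. Since Fourier sampling over $\F_2^n$ produces random linear equations in the hidden shift, it applies to algorithms that use the oracle only to draw such samples.

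Raz points out that these bounds are so strong because a learner cannot return to a sample that it did not store. A query algorithm can return to its input. It can also keep the answers in superposition, and undo a long sequence of queries much later.

Accordingly, the known tradeoffs for quantum query algorithms are much weaker. For a long time, they applied only to problems with many output bits (see~\cite{KSW}, and the discussion in~\cite{Aar}). Tradeoffs for short outputs were obtained by Hao, Huang and Liu~\cite{HHL}, and for a total Boolean function by Gao, Ji and Xie~\cite{GJX}. Tradeoffs for collision finding were obtained under a symmetry assumption~\cite{MZ}, and then in general~\cite{Coll}. In these results, the memory bound increases the number of queries polynomially. Here it increases it from $O(n)$ to $2^{n^{\Omega(1)}}$.

\subsection{Cryptography}

The Even--Mansour cipher~\cite{EM} encrypts $x\in\bits^n$ as $\pi(x\oplus s)\oplus s$, where $\pi$ is a public random permutation and $s$ is the key. It is secure against quantum attackers whose queries to the cipher are classical~\cite{ABKM}. Kuwakado and Morii broke it with $O(n)$ superposition queries~\cite{KM}. In response, Alagic and Russell suggested replacing $\oplus$ by another group operation, and assuming that the corresponding hidden shift problem is hard~\cite{AR}.

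For attackers with $n^{2-\epsilon}$ qubits, our main result proves that the hidden shift problem for random functions is hard over every abelian group. We also show that against these attackers the original cipher is secure, even with superposition access to encryption, decryption, $\pi$ and $\pi^{-1}$ (Corollary~\ref{cor:em}). No computational assumption is made.

\subsection{Our Result}

\subsubsection*{The Hidden Shift Problem}

Let $G$ be a finite group and let $f_0:G\to\bits^m$ be uniformly random. In the {\em shifted} case, $f_1(x)=f_0(xs)$, for a uniformly random $s\in G$. In the {\em independent} case, $f_1$ is uniformly random and independent of $f_0$. The {\em advantage} of an algorithm that queries $f_0,f_1$ is the absolute difference between its acceptance probabilities in the two cases.

Finding $s$ is at least as hard, since a candidate can be checked at a few random points. If $m\ge3\log|G|$ then, except with probability $O(1/|G|)$, the only equalities between values are those forced by the shift. For $G=\Z_N$, the pair $(f_0,f_1)$ is then a function on the dihedral group that hides either a reflection or the trivial subgroup.

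\subsubsection*{Main Result}

\begin{theorem}\label{thm:1}
There is a constant $\alpha>0$ with the following property. Let $G$ be a finite abelian group and let $n=\log|G|\ge2$. Consider a quantum algorithm for the hidden shift problem over $G$ that makes at most $T$ queries, where $T\ge n$, and uses $S$ qubits, including its query registers and classical memory. If
$$S\cdot\log^4T\le\alpha n^2,$$
then its advantage is at most $1/T$. If $G$ is cyclic, the condition $S\cdot\log^3T\le\alpha n^2$ suffices.
\end{theorem}

Theorem~\ref{thm:3} in Section~\ref{sec:main} is a stronger form that also covers non-abelian groups with large abelian subgroups, such as the symmetric groups. The abelian hidden subgroup problem is treated in Corollary~\ref{cor:hsp}.

\begin{remark}
For polynomial $T$, the memory bound is optimal up to a poly-logarithmic factor. We do not obtain the full analogue of Raz's tradeoff, namely $\Omega(n^2)$ qubits or $2^{\Omega(n)}$ queries. In particular, for cyclic groups the theorem says nothing at Kuperberg's $2^{\Theta(\sqrt n)}$ queries. It is a black-box result, and implies no lower bound for lattice or isogeny problems themselves.
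\end{remark}

\section{Preliminaries}

Logarithms are in base 2. The trace norm is denoted by $\|\cdot\|_1$.

Throughout, $q$ is a prime, $V=\F_q^k$, and $Y$ is a finite set. For $x,y\in V$, let $\chi_y(x)=e^{2\pi i(x\cdot y)/q}$. For tuples of vectors, let $\chi_z(u)=\prod_a\chi_{z_a}(u_a)$. For $\omega=(x,\tau)\in V\times Y$ and $v\in V$, let $\omega+v=(x+v,\tau)$. For a subspace $U\subseteq V$, a function $h$ on $V\times Y$ is {\em $U$-periodic} if $h(\omega+u)=h(\omega)$ for all $\omega$ and all $u\in U$.

A {\em random tuple over $F$}, for a subspace $F\subseteq V$, is uniformly distributed among the tuples of a given length that are linearly independent modulo $F$. For a tuple $u$, we write $U_i=\mathrm{span}(u_1,\ldots,u_i)$.

We use the bounds $\prod_{e\ge1}(1-2^{-e})^{-1}<4$ and $\prod_{e\ge0}(1+2^{-e})<5$.

We also use Gaussian interpolation, a standard consequence of Gaussian integration by parts. Let $P$ be smooth and bounded, with bounded derivatives. Let $\theta_t$ be a centered Gaussian vector with positive semidefinite covariance matrix $C+tC'$, for $t$ in an interval. Then, in the interior of the interval,
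\begin{equation}\label{eq:gauss}
\frac{d}{dt}\Ex P(\theta_t)=\frac12\sum_{\omega,\omega'}C'_{\omega,\omega'}\Ex\,(\partial_\omega\partial_{\omega'}P)(\theta_t).
\end{equation}

\section{Proof Outline}

\subsubsection*{The High-Level Approach}

We first prove that a small memory cannot distinguish a random function on $\F_q^k$ from one that is periodic under a large random subspace (Theorem~\ref{thm:2}). We then plant such periodicity in groups that may have no subgroups at all, and use it to hide the shift.

\subsubsection*{Hidden Subspaces}

Let $\varphi(i)$ be the acceptance probability when the oracle is periodic under a random subspace of dimension $i$. Koiran, Nesme and Portier~\cite{KNP} proved query lower bounds by showing that $\varphi$ is a polynomial in $q^i$, of degree at most $2T$. We show that if the memory is small, $\varphi$ behaves like a polynomial of degree less than $d$, where $d\ll k$, even if $T$ is huge. The deviation, which we call the {\em remainder}, is much smaller than $2^{-S}$. We can therefore afford to cut the computation at a few points and sum over the memory contents there, as in~\cite{BC}.

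The proof is by induction, and each step doubles the number of queries. We replace the oracle by a Gaussian vector and interpolate, a method that was used in quantum query complexity in~\cite{RT,BS}. The remainder is then expressed by $d$ pairs of queries, where each pair has to ``guess'' a new vector of the hidden subspace. However the pairs are placed in time, a constant fraction of them lie inside two short intervals. (Selecting a few time intervals is familiar from lower bounds for branching programs~\cite{BJS}.) We cut out these intervals, bound the rest of the computation by 1, and are left with a computation of half the length that guesses many vectors of the subspace.

It remains to show that a computation with a small remainder cannot guess. Adding further random periods to the oracle conceals the original ones, and a small remainder lets us extrapolate from these oracles back to the original one.

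\subsubsection*{From Hidden Subspaces to Hidden Shifts}

Write the elements of $\Z_N$ in base $q$, where $q$ is polynomial in $T$. This divides $\Z_N$ into tiles that look like $\F_q^k$, except that addition has carries. (Boxes are embedded in cyclic groups in a similar way in~\cite{Regev}.) A typical translation of $\F_q^k$ is far from every shift of $\Z_N$. A translation with small digits is close to one, since it rarely causes a carry.

Now make the function periodic, inside each tile, under a secret subspace $C$ of dimension $k/2$. The algorithm cannot notice this. Modulo $C$, almost every translation is equivalent to one with small digits. Hence, a uniformly random translation of the tiles is now almost a shift of $\Z_N$. On the other hand, a function and its random translation together form a periodic function on $\F_q^{k+1}$, so they look independent. The switch to a many-to-one function follows the idea of lossy functions~\cite{PW}.

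\section{Gaussian Oracles over Subspaces}\label{sec:gauss}

Fix $\sigma\ge1$ and an integer $d\ge2$. A {\em covariance} is a real function on $V$ of the form
$$c(x)=\sigma\Ex_{y\sim p}\chi_y(x),$$
where $p$ is a probability distribution on $V$. We write $\theta\sim c$ for the centered Gaussian vector in $\Reals^{V\times Y}$ with $\Ex[\theta(x,\tau)\theta(x',\tau')]=c(x-x')\cdot 1_{\tau=\tau'}$. In this section, $P$ is a smooth bounded complex function of $\theta$, with bounded derivatives of each order, and
$$P[c]=\Ex_{\theta\sim c}P(\theta).$$

Suppose that $c$ is supported on a subspace $F$ of dimension $j$. By Fourier inversion, and since $|c|\le\sigma$,
\begin{equation}\label{eq:flat}
p(y)\le q^{j-k}\qquad\mbox{for all }y.
\end{equation}
For a subspace $U$ with $U\cap F=\{0\}$, let $c^U(x)=\sum_{u\in U}c(x+u)$. This function is supported on $F+U$. It is a covariance, since the weights $p(y)|U|1_{y\perp U}$ sum to $c^U(0)/\sigma=1$.

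Define the coefficients $a_0,\ldots,a_d$ by
$$Q(X)=\prod_{e=0}^{d-1}\left(1-X/q^e\right)=\sum_{i=0}^da_iX^i.$$

\begin{definition}{\bf Remainder:}
Let $c$ be a covariance supported on $F$, where $\dim F\le k-d$. With $u$ a random $d$-tuple over $F$, define
$$\R(P,c,F)=\sum_{i=0}^da_i\Ex_uP[c^{U_i}].$$
\end{definition}

The first lemma bounds the remainder by a derivative of order $2d$. For $v\in V$, and for a probability vector $\lambda=(\lambda_0,\ldots,\lambda_d)$, let
$$\Delta_v=\frac12\sum_{x,x',\tau}c(x-x'+v)\,\partial_{(x,\tau)}\partial_{(x',\tau)},\qquad c_{\lambda,u}=\sum_{i=0}^d\lambda_ic^{U_i}.$$

\begin{lemma}\label{lem:expand}
With $u$ a random $d$-tuple over $F$,
$$|\R(P,c,F)|\le q^{d^2}\cdot\max_\lambda\left|\Ex_u\,(\Delta_{u_1}\cdots\Delta_{u_d}P)[c_{\lambda,u}]\right|.$$
\end{lemma}

\begin{proof}
Let $U\cap F=\{0\}$. For linearly independent $u_1,\ldots,u_e\in U$, define
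$$I(u_1,\ldots,u_e;U)=\int(\Delta_{u_1}\cdots\Delta_{u_e}P)\Big[\sum_{i<e}(t_i-t_{i+1})c^{U_i}+t_ec^U\Big]\,dt_1\cdots dt_e,$$
where the integral is over $1=t_0\ge t_1\ge\cdots\ge t_e\ge0$. For $e=0$, this is $P[c^U]$.

Replace $t_ec^U$ by $(t_e-t_{e+1})c^{U_e}+t_{e+1}c^U$, and let $t_{e+1}$ go from 0 to $t_e$. We have $c^U(x)-c^{U_e}(x)=\sum_{v\in U\setminus U_e}c(x+v)$. Hence, by Equation~\eqref{eq:gauss},
$$I(u_1,\ldots,u_e;U)=I(u_1,\ldots,u_e;U_e)+\sum_{u_{e+1}\in U\setminus U_e}I(u_1,\ldots,u_{e+1};U).$$
Iterating, $P[c^U]$ is the sum of $I(u_1,\ldots,u_e;U_e)$ over all linearly independent tuples in $U$, of all lengths $e\ge0$.

A space of dimension $i$ contains $N_e(i)=\prod_{a=0}^{e-1}(q^i-q^a)$ such tuples of length $e$. When $U$ is spanned by a random $i$-tuple over $F$, a uniformly chosen one is a random $e$-tuple over $F$. Thus, for $0\le i\le d$,
$$\Ex_uP[c^{U_i}]=\sum_{e=0}^dN_e(i)\,\kappa_e,\qquad\mbox{where }\ \kappa_e=\Ex_uI(u_1,\ldots,u_e;U_e).$$
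Now, $N_e(i)$ is a polynomial of degree $e$ in $q^i$, and $\sum_ia_iq^{ie}=Q(q^e)=0$ for $0\le e<d$. So the terms with $e<d$ contribute nothing to the remainder. Since $N_d(i)=0$ for $i<d$, we get $\R(P,c,F)=a_dN_d(d)\kappa_d$. Finally, $|a_d|\le1$, $N_d(d)\le q^{d^2}$, and the domain of integration has volume at most 1.
\end{proof}

The second lemma recovers a sequence from its remainders.

\begin{lemma}\label{lem:seq}
Let $w(0),w(1),\ldots$ have finitely many non-zero terms, and let $\tilde w(i)=\sum_ea_ew(i+e)$. Then, for every $i$,
$$|\tilde w(i)|\le5\max_{e\ge0}|w(i+e)|,\qquad |w(0)|\le4\sum_{e\ge0}|\tilde w(e)|,$$
$$|w(i)-w(i+1)|\le4\sum_{e\ge0}2^{-e}|\tilde w(i+e)|.$$
\end{lemma}

\begin{proof}
The first bound holds because $\sum_e|a_e|=\prod_{e<d}(1+q^{-e})<5$.

Write $1/Q(X)=\sum b_eX^e$ and $(1-X)/Q(X)=\sum b'_eX^e$. Reading $X$ as the shift operator on sequences gives
$$w(0)=\sum_eb_e\tilde w(e),\qquad w(i)-w(i+1)=\sum_eb'_e\tilde w(i+e).$$
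The $b'_e$ are the coefficients of $\prod_{a=1}^{d-1}(1-X/q^a)^{-1}$. They are non-negative and their sum is less than 4. The $b_e$ are their partial sums, so $0\le b_e\le4$. The numbers $q^eb'_e$ are the coefficients $b_e$ for the parameter $d-1$, so they are at most 4 as well.
\end{proof}

\section{Quantum Algorithms and Smooth Programs}\label{sec:model}

\subsection{Quantum Algorithms with Bounded Memory}

\begin{definition}{\bf $(S,T)$-Algorithm:}
Let $f:\Omega\to\bits$ be an oracle. An $(S,T)$-algorithm holds a mixed state of $S$ qubits. It starts from a fixed state, alternates between arbitrary quantum channels and at most $T$ queries, and ends with a two-outcome measurement. A query is specified by a partial map $a\mapsto\omega_a$ from the basis states to $\Omega$. It multiplies $|a\rangle$ by $(-1)^{f(\omega_a)}$ if $\omega_a$ is defined, and by 1 otherwise. The channels and the maps may be different in every step.
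\end{definition}

We view a function with values in $\bits^m$ as a Boolean function with an additional argument in $\{1,\ldots,m\}$. Up to Hadamard gates, the usual query $|x,y\rangle\mapsto|x,y\oplus f(x)\rangle$ is a sequence of $m$ queries in our sense. Channels include intermediate measurements and the reuse of qubits. Random choices that are made in advance, independently of the oracle, need not be stored: a bound on the advantage holds for each fixed choice, and hence on average.

\subsection{Smooth Programs}

Let $\Psi$ be the set of smooth functions $\psi:\Reals\to\Reals$ such that $\psi$ and all its derivatives are bounded by 1 in absolute value. Note that $\Psi$ is closed under differentiation.

\begin{definition}{\bf Smooth Program:}
A {\em fixed gate} is a linear map on complex $2^S\times2^S$ matrices that does not increase the trace norm. A {\em query gate} is a map
$$M\mapsto\diag\big(\psi_a(\theta(\omega_a))\big)\cdot M,$$
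where $\psi_a\in\Psi$ and $\omega_a\in V\times Y$, for each basis state $a$. A {\em program} is a function
$$P(\theta)=\tr\big(E\cdot\Lambda_N\cdots\Lambda_1(M_0)\big),$$
where the $\Lambda_i$ are gates, $\|M_0\|_1\le1$, and $E$ has operator norm at most 1. Its {\em length} is the number of query gates.
\end{definition}

The parameter $S$ is the same for all the programs that we consider. They have the following properties.

\begin{enumerate}
\item {\bf Boundedness:} $|P(\theta)|\le1$ for all $\theta$, since no gate increases the trace norm.
\item {\bf Products:} Conjugating all entries shows that $\overline P$ is a program of the same length. A product $PP'$ is a program whose length is the sum of the two lengths: connect the two by the fixed gate $M\mapsto\tr(EM)M'_0$.
\item {\bf Cutting:} Cut the sequence of gates at $t$ places, and at each of them expand $M=\sum_{a,b}M_{ab}|a\rangle\langle b|$. Then $P$ is a sum of $4^{St}$ products, with one factor for each piece. Each factor is a program made of the gates of that piece, since $|a\rangle\langle b|$ has trace norm and operator norm 1.
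\end{enumerate}

For an algorithm with an oracle $h:V\times Y\to\bits$, let $\acc(U)$ be its acceptance probability on a uniformly random $U$-periodic $h$. Let $1_U$ be the indicator function of $U$.

\begin{lemma}\label{lem:smooth}
For every $(S,T)$-algorithm there is a program $P$, of length at most $2T$, such that for every subspace $U$,
$$\big|P[\sigma1_U]-\acc(U)\big|\le4T\sigma^{-1/4}.$$
\end{lemma}

\begin{proof}
Let $\psi(t)=\frac2\pi\int_0^t\frac{1-\cos v}{v^2}\,dv$. This function is odd, increases to 1, and satisfies $1-\psi(t)\le2/t$ for $t>0$. Since $\psi'(t)=\frac2\pi\int_0^1(1-v)\cos(vt)\,dv$, we have $\psi\in\Psi$. For a centered Gaussian $g$ of variance $\sigma$,
\begin{equation}\label{eq:psi}
\Ex\,(1-|\psi(g)|)^2\le\frac1{\sqrt{2\pi\sigma}}\int_\Reals\min(1,4/t^2)\,dt\le\frac4{\sqrt\sigma}.
\end{equation}

Let $\theta\sim\sigma1_U$, and define $h$ by $(-1)^{h(\omega)}=\sgn\theta(\omega)$. Then $h$ is a uniformly random $U$-periodic function, and it is independent of the absolute values of the coordinates of $\theta$. A query multiplies the state by a diagonal matrix $D$ on the left, and then on the right. Transposition and quantum channels are fixed gates, so the algorithm can be written with fixed gates and at most $2T$ multiplications on the left. Obtain $P$ by replacing $\sgn$ with $\psi$ in each of them (with $\psi_a\equiv1$ where $\omega_a$ is undefined).

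Make the replacements one at a time, from the last to the first. When $D$ is replaced by $D'$, the matrix $M$ that enters it depends only on $h$. Write its singular value decomposition as $M=\sum_is_i|x_i\rangle\langle y_i|$, where $\sum s_i\le1$. The output changes by at most $\sum_is_i\|(D-D')x_i\|_2$. By Equation~\eqref{eq:psi}, the expectation of this, given $h$, is at most $2\sigma^{-1/4}$.
\end{proof}

\section{From Short Programs to Long Programs}\label{sec:double}

Fix an integer $r\ge1$ and let $d=480r$. For $K\ge1$, call a program $P$ {\em $K$-flat} if
$$|\R(P,c,F)|\le K\cdot q^{-r(k-j)},$$
for every $j\le k-d$, every subspace $F$ of dimension $j$, and every covariance $c$ supported on $F$. A program of length 0 is constant, so its remainders vanish and it is 1-flat.

We first show that a flat program has almost no correlation with characters of high rank of the hidden vectors.

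\begin{lemma}\label{lem:fourier}
Let $P$ be $K$-flat. Let $c$ be a covariance supported on $F$, where $\dim F=j\le k-d$. Let $z_1,\ldots,z_d\in V$ span a space of dimension at least $r$. Then, for every $\lambda$, with $u$ a random $d$-tuple over $F$,
$$\left|\Ex_u\chi_z(u)P[c_{\lambda,u}]\right|\le80kK\,q^{2rd}\cdot q^{-r(k-j)}.$$
\end{lemma}

\begin{proof}
Let $i^*=k-j-d$. For $0\le i\le i^*$, let $(u_1,\ldots,u_d,v_1,\ldots,v_i)$ be a random tuple over $F$, and let $W=\mathrm{span}(v_1,\ldots,v_i)$. We claim that if $\Phi$ depends only on $W$ and on the cosets $u_a+W$, then
\begin{equation}\label{eq:hide}
\left|\Ex\chi_z(u)\Phi\right|\le4q^{-ri}\max|\Phi|.
\end{equation}
Indeed, given $W$, adding a vector $v\in W$ to $u_a$ preserves $\Phi$ and the distribution of $u$, and multiplies $\chi_z(u)$ by $\chi_{z_a}(v)$. So the conditional expectation is zero, unless $W$ is orthogonal to all the $z_a$. That event has probability at most
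$$\prod_{a=1}^i\frac{q^{k-r}}{q^k-q^{j+a-1}}\le4q^{-ri}.$$

Define $w(i)=\Ex\chi_z(u)P[(c_{\lambda,u})^W]$ for $i\le i^*$, and $w(i)=0$ for $i>i^*$. We need to bound $|w(0)|$. Both $(c_{\lambda,u})^W=\sum_e\lambda_ec^{U_e+W}$ and $F+U_d+W$ depend only on $W$ and the cosets $u_a+W$. In particular, $|w(i)|\le4q^{-ri}$.

For $i\le i^*-d$, the definition of the remainder gives
$$\tilde w(i)=\Ex\chi_z(u)\,\R\big(P,(c_{\lambda,u})^W,F+U_d+W\big).$$
By flatness and Equation~\eqref{eq:hide},
$$|\tilde w(i)|\le4q^{-ri}\cdot Kq^{-r(k-j-d-i)}=4Kq^{rd}\cdot q^{-r(k-j)}.$$
For $i>i^*-d$, the first bound of Lemma~\ref{lem:seq} gives
$$|\tilde w(i)|\le20q^{-ri}\le20q^{2rd}\cdot q^{-r(k-j)}.$$
At most $i^*+1\le k$ terms of $\tilde w$ are non-zero, so the second bound of Lemma~\ref{lem:seq} completes the proof.
\end{proof}

The next lemma chooses the parts of a program that we keep.

\begin{lemma}\label{lem:intervals}
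Consider a sequence of gates with at most $L$ query gates, in which $2d$ of the fixed gates are marked and arranged in $d$ pairs. There are two disjoint sets of positions $J_1,J_2$, each a union of at most two intervals, such that each contains at most $L/4$ query gates, and each contains both marks of at least $2r$ pairs.
\end{lemma}

\begin{proof}
Remove every $(\lfloor L/8\rfloor+1)$-th query gate. This leaves at most 8 intervals, each with at most $L/8$ query gates. Split them further after every $(d/4)$-th mark, except for the last mark. We get at most 15 intervals that cover all the marks, each with at most $d/4$ marks.

The {\em type} of a pair is the set of one or two intervals that contain its marks. There are at most 120 types, so some type has at least $d/120$ pairs. Let $J_1$ be the union of its intervals. At most $d/2$ pairs have a mark in $J_1$. Among the other pairs, some type has at least $d/240=2r$ pairs. Let $J_2$ be the union of its intervals.
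\end{proof}

We can now prove the inductive step.

\begin{lemma}\label{lem:double}
Let $L\ge1$, and assume that all programs of length at most $L/2$ are $K$-flat. Then all programs of length at most $L$ are $\Gamma_LK$-flat, where
$$\Gamma_L=81k\cdot2^{16S}\cdot q^{2d^2}\cdot(\sigma L^2)^d.$$
\end{lemma}

\begin{proof}
Let $P$ have length at most $L$. Let $c(x)=\sigma\Ex_{y\sim p}\chi_y(x)$ be supported on $F$, where $\dim F=j\le k-d$. Fix $\lambda$. We bound the expectation in Lemma~\ref{lem:expand}.

\subsubsection*{Derivatives as Marks:}
Let $\xi=(y,\eta)$, where $y\sim p$, and $\eta:Y\to\{-1,1\}$ is uniformly random and independent of $y$. Let $e_\xi(x,\tau)=\chi_y(x)\eta(\tau)$. Then
$$c(x-x'+v)\cdot1_{\tau=\tau'}=\sigma\Ex_\xi\chi_y(v)\,e_\xi(x,\tau)\,\overline{e_\xi(x',\tau')}.$$
Therefore,
$$\Delta_v=\frac\sigma2\Ex_\xi\chi_y(v)\Big(\sum_\omega e_\xi(\omega)\partial_\omega\Big)\Big(\sum_\omega\overline{e_\xi(\omega)}\,\partial_\omega\Big).$$
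Applying $\sum_\omega e_\xi(\omega)\partial_\omega$ to a query gate replaces each $\psi_a$ by $\psi'_a$, and appends the fixed gate $M\mapsto\diag(e_\xi(\omega_a))M$. We call this fixed gate a mark. The same holds with $\overline{e_\xi}$. By the product rule,
\begin{equation}\label{eq:marks}
\Delta_{u_1}\cdots\Delta_{u_d}P=(\sigma/2)^d\sum_t\ \Ex_{\xi_1,\ldots,\xi_d}\chi_y(u)\,P_{t,\xi},
\end{equation}
where $t$ ranges over the at most $L^{2d}$ ways to assign the $2d$ derivatives to query gates, the $\xi_i=(y_i,\eta_i)$ are independent copies of $\xi$, and now $y=(y_1,\ldots,y_d)$.

Each $P_{t,\xi}$ is a program of length at most $L$ with $d$ pairs of marks. It does not depend on $u$, and it depends on $\xi_i$ only through the $i$-th pair. The positions of the marks depend only on $t$. The $\xi_i$ are independent of $u$ and of $\theta\sim c_{\lambda,u}$.

\subsubsection*{Cutting:}
Fix $t$, and take $J_1,J_2$ from Lemma~\ref{lem:intervals}. For $b\in\{1,2\}$, let $I_b$ be a set of $2r$ indices whose pairs lie in $J_b$. Cut at the at most 8 endpoints of $J_1,J_2$. This writes $P_{t,\xi}$ as a sum of at most $2^{16S}$ products $P^1_\xi P^2_\xi P^3_\xi$. Here $P^1_\xi$ and $P^2_\xi$ collect the pieces in $J_1$ and in $J_2$, and have length at most $L/4$, while $P^3_\xi$ collects the other pieces.

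Fix one product, and fix $\xi_i$ for all $i\notin I_1\cup I_2$. Now $P^1_\xi$ depends only on $(\xi_i)_{i\in I_1}$, and $P^2_\xi$ only on $(\xi_i)_{i\in I_2}$, while $P^3_\xi$ depends on neither. For $b\in\{1,2\}$, let
$$H_b(u,\theta)=\Ex_{(\xi_i)_{i\in I_b}}\ P^b_\xi(\theta)\prod_{i\in I_b}\chi_{y_i}(u_i).$$
Since $|P^3_\xi|\le1$, for every $u$ and $\theta$,
\begin{equation}\label{eq:drop}
\Big|\Ex_{(\xi_i)_{i\in I_1\cup I_2}}\chi_y(u)\,P^1_\xi(\theta)P^2_\xi(\theta)P^3_\xi(\theta)\Big|\le|H_1|\,|H_2|\le\tfrac12\left(|H_1|^2+|H_2|^2\right).
\end{equation}

\subsubsection*{Applying the Hypothesis:}
Let $\xi'$ be obtained from $\xi$ by resampling the coordinates in $I_b$. Then
$$\Ex_u\ \Ex_{\theta\sim c_{\lambda,u}}|H_b|^2=\Ex_{\xi,\xi'}\ \Ex_u\chi_z(u)\,\big(P^b_\xi\overline{P^b_{\xi'}}\big)[c_{\lambda,u}],$$
where $z_i=y_i-y'_i$ for $i\in I_b$, and $z_i=0$ otherwise. The program $P^b_\xi\overline{P^b_{\xi'}}$ has length at most $L/2$, so it is $K$-flat. When $z$ has rank at least $r$, we bound the inner expectation by Lemma~\ref{lem:fourier}. Otherwise, we bound it by 1.

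The $2r$ vectors $z_i$ with $i\in I_b$ are independent, and by Equation~\eqref{eq:flat}, each takes any given value with probability at most $q^{j-k}$. If their rank is less than $r$, then at least $r$ of them fall in the span of their predecessors, while that span has dimension less than $r$. By a union bound, this has probability at most
$$4^r\left(q^r\cdot q^{j-k}\right)^r\le q^{2rd}\cdot q^{-r(k-j)}.$$
Hence, the right hand side of Equation~\eqref{eq:drop} has expectation at most $81kKq^{2rd}q^{-r(k-j)}$.

Multiply by $2^{16S}$ for the cutting, by $(\sigma L^2)^d$ for Equation~\eqref{eq:marks}, and by $q^{d^2}$ for Lemma~\ref{lem:expand}. Since $2rd\le d^2$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:2}
There is a constant $0<\alpha_0<1$ with the following property. Let $T\ge2$, and assume that
$$(S+k\log q)\cdot\log^2T\le\alpha_0k^2\log q.$$
Let $U\subseteq\F_q^k$ be a uniformly random subspace of dimension $j\le2k/3$. Then, for every finite $Y$ and every $(S,T)$-algorithm,
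$$\left|\Ex_U\acc(U)-\acc(\{0\})\right|\le1/T.$$
\end{theorem}

\begin{proof}
Let $\beta=\sqrt{\alpha_0}$, $t=\log T$, and $r=\lceil\beta k/t\rceil$. The assumption gives $1\le t\le\beta\sqrt k$, and
$$t\le r\le2\beta k/t,\qquad S+k\log q\le r^2\log q.$$
For small $\beta$, we also have $d=480r\le k/4$. Let $\sigma=(16T^2)^4$, and let $P$ be the program from Lemma~\ref{lem:smooth}. Its error is at most $1/(4T)$.

By at most $3t$ applications of Lemma~\ref{lem:double}, starting from length 0, the program $P$ is $K$-flat for $K=(\Gamma_{2T})^{3t}$. With absolute constants in the $O(\cdot)$,
$$\log K=O\big(t\,(\log k+S+r^2\log q+rt)\big)=O(tr^2\log q)=O(\beta rk\log q).$$
So $K\le q^{rk/8}$, if $\beta$ is small enough.

For $0\le i\le k$, let $\varphi(i)$ be the average of $P[\sigma1_W]$ over the subspaces $W$ of dimension $i$. Let $\varphi(i)=0$ for $i>k$. For $i\le3k/4$, the value $\tilde\varphi(i)$ is the average of $\R(P,\sigma1_W,W)$, and hence
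$$|\tilde\varphi(i)|\le Kq^{-rk/4}\le2^{-k/8}.$$
For all other $i$, we have $|\tilde\varphi(i)|\le5$. By the third bound of Lemma~\ref{lem:seq}, for $i\le2k/3$,
$$|\varphi(i)-\varphi(i+1)|\le8\cdot2^{-k/8}+20\sum_{e>k/12}2^{-e}\le48\cdot2^{-k/12}.$$
Thus, $|\varphi(j)-\varphi(0)|\le48k\cdot2^{-k/12}$. Since $1\le t\le\beta\sqrt k$, this is at most $1/(2T)$ for small $\beta$. Adding the two errors from Lemma~\ref{lem:smooth} proves the theorem.
\end{proof}

\section{From Hidden Subspaces to Hidden Shifts}\label{sec:charts}

We transfer Theorem~\ref{thm:2} to every group in which sufficiently many shifts act almost like translations of a vector space.

\begin{definition}{\bf Chart:}
A $(q,k,\epsilon)$-chart of a finite group $G$ consists of an injective map $\iota:G\to\F_q^k\times Y$, a set $B\subseteq\F_q^k$ with $|B|\ge q^{3k/4}$, elements $g_b\in G$ for $b\in B$, and a set $Z\subseteq G$ with $|Z|\le\epsilon|G|$, such that
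$$\iota(xg_b)=\iota(x)+b\qquad\mbox{for all }x\notin Z,\ b\in B.$$
\end{definition}

\begin{lemma}\label{lem:charts}
\
\begin{enumerate}
\item $\F_q^k$ has a $(q,k,0)$-chart.
\item If $N\ge q$ and $k=\lfloor\log N/\log q\rfloor$, then $\Z_N$ has a $(q,k,4kq^{-1/4})$-chart.
\item If $G$ has a $(q,k,\epsilon)$-chart and $G'$ has a $(q,k',\epsilon')$-chart, then $G\times G'$ has a $(q,k+k',\epsilon+\epsilon')$-chart.
\item If a subgroup of $G$ has a $(q,k,\epsilon)$-chart, then so does $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, take the identity map and $B=\F_q^k$. For the third, take the product of the two charts, with a pair in $Z$ if one of its coordinates is in the corresponding set. For the fourth, write $x=\tau a$, where $\tau$ is a fixed representative of a left coset and $a$ is in the subgroup. Apply the chart to $a$, and include $\tau$ in the $Y$ coordinate.

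For the second item, map $x\in\{0,\ldots,N-1\}$ to its $k$ lowest digits in base $q$, together with $\lfloor x/q^k\rfloor$. Let $\ell=\lfloor q^{3/4}\rfloor$, $B=\{0,\ldots,\ell\}^k$, and $g_b=\sum_{i=0}^{k-1}b_iq^i$. Put $x$ in $Z$ if one of its $k$ lowest digits is at least $q-\ell$, or if $x+\max_bg_b\ge N$. Outside $Z$, adding $g_b$ causes no carry and no reduction modulo $N$.

Every residue modulo $q^k$ occurs at most $2N/q^k$ times, so the first condition holds for a fraction of at most $2kq^{-1/4}$ of the elements. Since $g_b\le2\ell q^{k-1}$, the second holds for a fraction of at most $2q^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $T\ge8$. Assume that $G$ has a $(q,k,T^{-6})$-chart, and that
$$(S+k\log q)\cdot\log^2T\le\tfrac{\alpha_0}{36}\,k^2\log q.$$
Then, for every $m$, every $(S,T)$-algorithm for the hidden shift problem over $G$ has advantage at most $1/T$.
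\end{lemma}

\begin{proof}
Let $\delta=T^{-6}$. Theorem~\ref{thm:2} applies with $T^6$ in place of $T$, both in dimension $k$ and in dimension $k+1$. It covers oracles with values in $\bits^m$, by enlarging $Y$. The assumption also gives $k\ge36\log T$, so $q^{-k/4}\le\delta$.

Let $j=\lceil k/2\rceil$. Choose uniformly and independently a subspace $C\subseteq\F_q^k$ of dimension $j$, a vector $v\in\F_q^k$, and elements $w,s\in G$. Let $h:\F_q^k\times Y\to\bits^m$ be a uniformly random $C$-periodic function. We compare four experiments:
\begin{itemize}
\item[(0)] The shifted case.
\item[(1)] $f_0(x)=h(\iota(wx))$ and $f_1(x)=h(\iota(wxs))$.
\item[(2)] $f_0(x)=h(\iota(wx))$ and $f_1(x)=h(\iota(wxs)+v)$.
\item[(3)] The independent case, with $f_0,f_1$ independent of $w,s$.
\end{itemize}

\subsubsection*{Experiments (0) and (1):}
For fixed $w,s$, a query in (1) is a single query to $h$, with no additional memory. If $h$ is replaced by a uniformly random function, we get (0), because $\iota$ is injective. By Theorem~\ref{thm:2}, the acceptance probabilities differ by at most $\delta$.

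\subsubsection*{Experiments (2) and (3):}
Given an oracle $h'$ on $\F_q\times\F_q^k\times Y$, let
$$f_0(x)=h'(0,\iota(wx)),\qquad f_1(x)=h'(1,\iota(wxs)).$$
If $h'$ is uniformly random, we get (3). Suppose that $h'$ is a random $U$-periodic function, for a uniformly random $U\subseteq\F_q^{k+1}$ of dimension $j+1$. Except with probability $q^{-(j+1)}\le\delta$, the space $U$ is not contained in $\{0\}\times\F_q^k$. In that case, $U$ is spanned by $\{0\}\times C$ and $(1,-v)$, for a uniformly random $C$ and a uniformly random coset $v+C$. Then $h=h'(0,\cdot)$ is a random $C$-periodic function and $h'(1,\omega)=h(\omega+v)$, so we get (2).

By Theorem~\ref{thm:2}, the acceptance probabilities differ by at most $2\delta$. This holds for each fixed $w,s$, and hence also for algorithms that depend on $w,s$.

\subsubsection*{Experiments (1) and (2):}
Let $X=|B\cap(v+C)|$. Each vector is in $v+C$ with probability $q^{j-k}$. Two distinct vectors are both in it with probability $q^{j-k}\frac{q^j-1}{q^k-1}\le q^{2(j-k)}$. So $\Ex X\ge q^{k/4}$, and the variance of $X$ is at most $\Ex X$. By Chebyshev's inequality, $\Pr[X=0]\le\delta$.

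Choose $b\in B$ as a function of $C$ and $v$, with $b\in v+C$ whenever $X>0$. Let $f'_1(x)=h(\iota(wxsg_b))$. Since $sg_b$ is uniform and independent of $C,h,w$, the pair $(f_0,f'_1)$ is distributed as in (1). If $X>0$ and $wxs\notin Z$, then
$$f'_1(x)=h(\iota(wxs)+b)=h(\iota(wxs)+v),$$
which is the value $f_1(x)$ in (2).

It remains to show that the algorithm rarely queries the other points. Here we need the memory bound again, since the oracle in (2) carries information about $w$. For a run in (2), let $p_i$ be the weight, just before the $i$-th query, of the basis states that query $f_1$ at a point $x$ with $wxs\in Z$. Then $\Ex p_i$ is the acceptance probability of an algorithm that depends on $w,s$, stops before the $i$-th query, and measures. In (3), that algorithm accepts with probability at most $|Z|/|G|\le\delta$, because $w$ is uniform and independent of $s$ and of the state. Hence, $\Ex p_i\le3\delta$.

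We now use the hybrid argument of~\cite{BBBV}. Assume that $X>0$. Let $\rho$ be the state before the $i$-th query in (2), and let $O,O'$ be that query for the oracles $(f_0,f_1)$ and $(f_0,f'_1)$. By Cauchy--Schwarz, $\|(O-O')\rho\|_1\le2\sqrt{p_i}$, so the resulting states are at trace distance at most $2\sqrt{p_i}$. Replace the queries one at a time, from the last to the first. The acceptance probabilities in (1) and (2) differ by at most
$$\delta+2\sum_i\Ex\sqrt{p_i}\le\delta+2T\sqrt{3\delta}\le\delta+4T^{-2}.$$

Altogether, the advantage is at most $4\delta+4T^{-2}\le1/T$.
\end{proof}

\section{Time-Space Lower Bounds for Hidden Shifts}\label{sec:main}

\begin{theorem}\label{thm:3}
There is a constant $\alpha>0$ with the following property. Let $G$ be a finite group with an abelian subgroup $A$, and let $T\ge n=\log|A|\ge2$. Let $\gamma=2$ if $A=\F_2^n$, let $\gamma=3$ if $A$ is cyclic, and let $\gamma=4$ otherwise. If
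$$(S+n)\cdot\log^\gamma T\le\alpha n^2,$$
then, for every $m$, every $(S,T)$-algorithm for the hidden shift problem over $G$ has advantage at most $1/T$.
\end{theorem}

\begin{proof}
The assumption gives $n\ge(\log^2T)/\alpha$. For small $\alpha$, it follows that $T\ge8$ and $n\ge33\log T$. By Lemma~\ref{lem:reduction} and the fourth item of Lemma~\ref{lem:charts}, it suffices to find a $(q,k,T^{-6})$-chart of $A$ with
$$k\log q\le n,\qquad k^2\log q=\Omega\big(n^2/\log^{\gamma-2}T\big).$$
For $A=\F_2^n$, take $q=2$ and $k=n$.

Otherwise, let $q_0$ be a prime between $T^{32}$ and $2T^{32}$, so that $\log q_0\le33\log T$. Write $A=\Z_{N_1}\times\cdots\times\Z_{N_\ell}$, where $N_1>1$ and each $N_i$ divides $N_{i+1}$.

Suppose first that the factors with $N_i\ge q_0$ have product at least $\sqrt{|A|}$. This holds whenever $A$ is cyclic. Take $q=q_0$, and apply Lemma~\ref{lem:charts} to these factors. We get a chart with
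$$k=\sum_i\left\lfloor\frac{\log N_i}{\log q}\right\rfloor\ge\frac n{4\log q},\qquad\epsilon=4kq^{-1/4}\le4T^{-7}\le T^{-6}.$$
Here $k\log q\le n$ and $k^2\log q=\Omega(n^2/\log T)$.

In the remaining case, the factors with $N_i<q_0$ have product more than $\sqrt{|A|}$, so $\ell\ge n/(66\log T)$. Let $q$ be a prime that divides $N_1$. Then $A$ contains $\F_q^\ell$, and hence has a $(q,\ell,0)$-chart. Here $\ell\log q\le n$ and $\ell^2\log q=\Omega(n^2/\log^2T)$.
\end{proof}

Theorem~\ref{thm:1} follows, with a smaller $\alpha$. Its query registers force $S\ge n$ and $m\le S\le n^2\le T^2$, so the algorithm there is an $(S,T^3)$-algorithm.

\subsection{Hidden Subgroups of Abelian Groups}

For a finite abelian group $G$ and a prime $q$, let $k_q$ be the largest $k$ such that $G$ contains $\F_q^k$. Let
$$\mu(G)=\log|G|+\max_q\,k_q^2\log q.$$
Consider the problem of deciding, with error at most $1/3$, whether the subgroup hidden by a function $f:G\to\bits^m$ is trivial, where $m=\lceil3\log|G|\rceil$. As in Theorem~\ref{thm:1}, the memory includes the query registers.

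\begin{corollary}\label{cor:hsp}
The problem can be solved with $\mathrm{polylog}|G|$ queries and $O(\mu(G))$ qubits. Every algorithm that solves it with $\mathrm{polylog}|G|$ queries uses $\Omega\big(\mu(G)/(\log\log|G|)^2\big)$ qubits.
\end{corollary}

\begin{proof}
A non-trivial subgroup intersects one of the subgroups $\F_q^{k_q}$ non-trivially. For the upper bound, test these one after the other, by Fourier sampling and Gaussian elimination.

For the lower bound, take the prime $q$ that attains the maximum, and let $k=k_q$. Identify $G$ with $\F_q^k\times Y$, where $Y$ is a set of coset representatives. Except with probability $O(1/|G|)$, a random $U$-periodic function hides exactly $U$. So the algorithm distinguishes $\dim U=0$ from $\dim U=1$ with constant advantage. The assumption of Theorem~\ref{thm:2} must therefore fail for some $T=\mathrm{polylog}|G|$. Since $S\ge\log|G|\ge k\log q$, the bound follows.
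\end{proof}

\subsection{The Even--Mansour Cipher}

\begin{corollary}\label{cor:em}
There is a constant $\alpha>0$ with the following property. Let $\pi$ be a uniformly random permutation of $\bits^n$. Let $\pi'$ be either $x\mapsto\pi(x\oplus s)\oplus s$, for a uniformly random $s$, or an independent uniformly random permutation. Consider an attacker with $S\ge n$ qubits that makes at most $T$ superposition queries to $\pi,\pi'$ and their inverses, where $T\ge n\ge2$. If $S\log^2T\le\alpha n^2$, then it distinguishes the two cases with advantage at most $1/T$.
\end{corollary}

\begin{proof}
Let $e_1,e_2,\ldots$ run cyclically through the unit vectors of $\F_2^n$. In step $i$ of the Thorp shuffle, each pair $\{x,x\oplus e_i\}$ is swapped independently with probability $1/2$. Morris proved that the mixing time of this shuffle is polynomial in $n$~\cite{Morris}. Hence, after some $m=n^{O(1)}$ steps, the permutation is within total variation distance $2^{-n}$ of uniform.

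For $f:\F_2^n\to\bits^m$, let $\pi_f$ be the result of $m$ steps, where step $i$ is
$$x\mapsto x\oplus\big(f(x)_i\oplus f(x\oplus e_i)_i\big)\,e_i.$$
For a uniformly random $f$, this is the Thorp shuffle. If $f_1(x)=f_0(x\oplus s)$, then each step for $f_1$ is the corresponding step for $f_0$, conjugated by $x\mapsto x\oplus s$. Thus, $\pi_{f_1}(x)=\pi_{f_0}(x\oplus s)\oplus s$. So $(\pi_{f_0},\pi_{f_1})$ turns the two cases of the hidden shift problem into the two cases of the corollary, with total error at most $3\cdot2^{-n}$.

A step can be applied in place with four one-bit queries and one more qubit. Compute the bit in parentheses, flip $x$ accordingly, and erase the bit, which is the same at both ends of the pair. Each step is its own inverse. To answer a query of the attacker, apply the $m$ steps in the appropriate order, copy the result, and undo them.

This gives an $(S+1,8mT)$-algorithm for the hidden shift problem over $\F_2^n$. Since $8mT=T^{O(1)}$, Theorem~\ref{thm:3} applies for small $\alpha$. The attacker's advantage is at most $\frac1{8mT}+3\cdot2^{-n}\le\frac1T$.
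\end{proof}

\end{document}
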